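# THE PRICE OF REAL-TIME DETECTION REFINEMENT: A TIGHT LOG-LOG LAW UNDER POOLED CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Online Group Testing (OGT) framework removes false detections from a stream of $T$ images while controlling the false discovery rate (FDR) at level $\alpha$. It ranks each score against $n$ pooled calibration scores, and its testing levels carry a factor $1/T$. We determine how much of this factor is necessary when the calibration set matches the true detections only on average over the stream. We assume independent true scores, equally many detections per image, $\alpha\le 1/20$, and $\alpha^{-2}\le n<m$, where $m$ is the number of test detections. The best valid online procedure can then guarantee half as many deletions as offline Benjamini–Hochberg (BH) at level $\alpha/\rho^*$, where
$$\rho^*=\Theta\big(\min\{T,\log\log n\}+\log\min\{T,1/\alpha\}\big).$$
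The lower bound covers every online procedure with irrevocable decisions, including randomized ones. OGT's rule has the optimal order when $T\le\log\log n$, and a new randomized rule has it otherwise. Under OGT's own positive dependence assumption, we show that its factor $T$ is optimal in order among deterministic rules, whenever $n$ is large enough for OGT to delete anything, and that randomization removes it.

## 1 INTRODUCTION

An object detector returns scored boxes, many of which match no object. The OGT framework (Anonymous, 2026) treats each box as a null hypothesis stating that the detection is true, and deletes the box when this hypothesis is rejected. Given the scores $Z_1,\dots,Z_n$ of true calibration detections, a box with score $s$ receives the conformal p-value
$$p(s)=\frac{1+\sum_{a=1}^n \mathbb 1[Z_a\le s]}{n+1}.\tag{1}$$
OGT's Group-BH algorithm then tests one image at a time, starting at level $\alpha/T$. The division by $T$ is expensive. Since $p(s)\ge 1/(n+1)$, Group-BH deletes nothing once $T>\alpha(n+1)$.

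The analysis of OGT gives every true score the same distribution, which makes the p-values positively dependent (Bates et al., 2023). However, scores vary with category, distance and lighting, and Equation (1) pools them all. A representative calibration set describes only their *average* distribution, and the hardest true detections may all arrive together. Evidence that is valid only on average is known as a compound p-value (Armstrong, 2022). Offline, it is almost harmless: for independent compound p-values, BH exceeds its level by a factor of at most 1.93 (Barber & Samworth, 2025). This leads to our question:

> *With pooled calibration, how much must an irrevocable online rule lose against offline BH, and is the factor $T$ necessary?*

Earlier online methods do not settle this. The levels of Group-BH are the uniform-weight case of a batch rule of Zrnic et al. (2020), which extends LOND (Javanmard & Montanari, 2015). Rules of this family have been improved by deadlines (Fisher, 2021), stochastic rounding (Xu & Ramdas, 2024) and closure (Xu et al., 2026). Fischer et al. (2024) recover offline BH exactly, but they allow an accepted hypothesis to be rejected later. Hao et al. (2026) give regret lower bounds for deterministic rules with decaying thresholds. We know of no earlier lower bound for arbitrary online procedures under average calibration. Our contributions are as follows.

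- **Lower bound.** Under pooled calibration, every valid online procedure loses a factor $\Omega(\min\{T,\log\log n\})$ in level. The constant-factor robustness of offline BH therefore has no online counterpart.
- **Matching procedure.** We introduce Geometric Run Deletion (GRD). Together with Group-BH, it attains the optimal order simultaneously in $T$, $n$ and $\alpha$, for equal-sized images, $\alpha\le1/20$ and $\alpha^{-2}\le n<m$.
- **Role of randomization.** Under the positive dependence assumption of OGT, with $n+1\ge T/\alpha$, Group-BH is within a factor 20 of the best deterministic rule. The loss of GRD under that assumption does not depend on $T$.

## 2 PRELIMINARIES

### 2.1 MULTIPLE TESTING

There are $T$ images with $b$ detections each, and $m=Tb$. Throughout, $1\le n<m$, and logarithms are natural unless a base is shown. Let $\mathcal H\subseteq\{1,\dots,m\}$ index the true detections.

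An *online procedure* knows $\alpha,T,b$ and the calibration scores. It may use a random seed independent of all scores. After seeing the scores in image $t$, it permanently deletes or keeps each detection in that image. Let $\mathcal R_t$ be the set of all deletions through image $t$, and let $R_t=|\mathcal R_t|$.

**Definition 1** (FDR (Benjamini & Hochberg, 1995)). The FDR at time $t$ is $\mathrm{FDR}_t=\mathbb E\big[|\mathcal R_t\cap\mathcal H|/(R_t\vee1)\big]$.

**Definition 2** (BH procedure). Given $m$ p-values and a level $\beta$, let $R^*$ be the largest $k\ge0$ such that at least $k$ p-values are at most $\beta k/m$. The procedure deletes $\mathrm{BH}_\beta=\{i:p_i\le\beta R^*/m\}$, a set of size $R^*$.

**Definition 3** (PRDS). A vector $p$ is PRDS on $\mathcal H$ if $\mathbb P(p\in D\mid p_i=x)$ is nondecreasing in $x$ for every increasing set $D$ and every $i\in\mathcal H$.

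A p-value is *super-uniform* if $\mathbb P(p_i\le x)\le x$ for all $x\in[0,1]$.

**Theorem 4** (Benjamini & Yekutieli, 2001). *If the null p-values are super-uniform and the vector is PRDS on them, then BH at level $\beta$ has FDR at most $\beta$.*

**Definition 5** (Group-BH (Anonymous, 2026)). At nominal level $\alpha'$, Group-BH applies BH to the $b$ p-values of image $t$ at level $\alpha_t=\alpha'(b+R_{t-1})/(bT)$.

## 3 METHODOLOGY

We first formalize pooled calibration and identify what it guarantees about the p-values. We then present GRD and the matching bounds. All proofs are in Appendix A.

### 3.1 A statistical model for pooled calibration

**Definition 6** (Pooled instance). The set $\mathcal H$ is fixed and nonempty. The true scores $S_i\sim F_i$, $i\in\mathcal H$, are independent, with arbitrary distributions. The calibration scores are independent of them and are i.i.d. from
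$$\bar F=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}F_i .$$
The false scores are arbitrary random variables. Detection $i$ has p-value $p_i=p(S_i)$.

The case where all $F_i$ coincide contains the model analyzed in OGT.

**Definition 7** (Price of real-time testing). An online procedure is *valid* if $\mathrm{FDR}_t\le\alpha$ for every $t$ and every pooled instance. It is *$\beta$-competitive* if, on every pooled instance,
$$\mathbb P\big(R_T\ge\tfrac12|\mathrm{BH}_\beta|\big)\ge\tfrac12 .$$
The price $\rho^*$ is the infimum of $\alpha/\beta$ over all $\beta\in(0,1]$ for which a valid $\beta$-competitive procedure exists.

This weak power requirement makes the lower bound stronger. The procedures in our upper bounds do more: they always delete at least half of the set $\mathrm{BH}_\beta$ itself.

### 3.2 Behavior of pooled p-values

Assign a p-value $p$ to *bin* $j=\lceil\log_2(mp)\rceil$. The possible bins range from $j_0=\lceil\log_2(m/(n+1))\rceil\ge0$ to $j_1=\lceil\log_2m\rceil$. Their number is
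$$J=j_1-j_0+1\le\log_2(n+1)+2 .$$
Define
$$N_j=\#\{i\in\mathcal H:p_i\le2^j/m\},\qquad M=\max_{j_0\le j\le j_1}N_j/2^j .$$

**Lemma 8.** *Every pooled instance satisfies $\mathbb EM\le6$. If $T>n$, this remains true when the true scores are independent across images but arbitrarily dependent within each image.*

Lemma 8 limits how many true detections fall in each bin, but says nothing about when they arrive. This is enough for offline BH and for Group-BH.

**Proposition 9.** *On every pooled instance, $\mathrm{BH}_\beta$ has FDR at most $12\beta$, and Group-BH at level $\alpha'$ has $\mathrm{FDR}_t\le12\alpha'$. On every p-value vector, Group-BH deletes at least half of $\mathrm{BH}_{\alpha'/(2T)}$. Hence $\rho^*\le24T$.*

### 3.3 A randomized online testing procedure

Any run of $2^j$ consecutive detections in bin $j$ might be entirely true. However, the bin holds only $M$ such runs' worth of true detections. GRD therefore gives the first run a small chance of deletion and raises the chance geometrically. The geometric schedule is borrowed from the "pick a winner" algorithm of Awerbuch et al. (1996).

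**Algorithm 1** Geometric Run Deletion

1. **Input:** a rate $\lambda\in(0,1]$, an integer $r\ge1$, and a mode.
2. Cut the detections in each bin $j$ into runs of length $r2^j$, numbered $x=1,2,\dots$ in order of arrival over the whole stream.
   - *Streaming mode* uses $r=1$. Runs may span several images.
   - *Batch mode* forms as many full runs as possible inside each image. The leftover detections are kept and belong to no run.
3. When run $x$ of a bin begins, toss an independent coin with success probability
$$q_x=\min\Big\{1,\frac\lambda J(1+\lambda)^{x-1}\Big\}.$$
4. Delete the members of the run as they arrive if its coin succeeded. Otherwise keep them.

In each bin, every run after the first $X$ is deleted with certainty, where
$$X=\Big\lceil\frac{\log(J/\lambda)}{\log(1+\lambda)}\Big\rceil\le1+\frac2\lambda\log\frac J\lambda .\tag{2}$$

### 3.4 Theoretical guarantees and lower bounds

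**Theorem 10** (Guarantee for GRD). *Fix any $\mathcal H$ and any p-values in $[1/(n+1),1]$. The following hold for every $t$ and every $\beta$, with the FDR averaged over the coins only.*

*(a) In streaming mode, $\mathrm{FDR}_t\le4\lambda(M+1)$, and GRD always keeps at most $4\beta X\,|\mathrm{BH}_\beta|$ members of $\mathrm{BH}_\beta$.*

*(b) In batch mode, $\mathrm{FDR}_t\le4\lambda M/r$, and GRD always keeps at most $4\beta r(X+T)\,|\mathrm{BH}_\beta|$ members of $\mathrm{BH}_\beta$.*

By Lemma 8, streaming GRD with $\lambda=\alpha/28$ is valid. It recovers a fraction $1-\varepsilon$ of $\mathrm{BH}_\beta$ for $\beta=\varepsilon/(4X)$, which has order $\varepsilon\alpha/\log(J/\alpha)$ whatever the number of images. The next theorem shows that neither the $\log J$ nor the $\log(1/\alpha)$ in this loss can be removed for large $T$.

**Theorem 11** (Lower bounds). *Let $\alpha\le1/20$, and suppose that a valid $\beta$-competitive procedure exists.*

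*(a) If an integer $1\le K\le T$ satisfies $K(8K)^{2^{9(K-1)}}\le\alpha n$, then $\alpha/\beta>K/600$.*

*(b) If $n\ge\alpha^{-2}$ and $K=\min\{T,\lfloor1/\alpha\rfloor\}$, then $1+40\alpha/\beta\ge\frac14\log(1+K/34)$.*

Part (a) is the main step. Its difficulty is that a procedure can dilute an early mistake with later deletions. We present many score scales at once and withdraw the largest ones after each of $K$ stages. A binary search places each cutoff at a scale where the procedure's deletion count is unlikely to lie. A count below every cutoff is too small to compete, or consists mostly of deletions made in the last stage. A count above some cutoff consists mostly of detections that may be true, and the remaining scales are too small to dilute it. The hard instances have independent continuous scores, and revealing $\bar F$ to the procedure does not help.

**Theorem 12** (Optimal price). *There are universal constants $c,C>0$ such that, whenever $\alpha\le1/20$ and $\alpha^{-2}\le n<m$,*
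$$c\Lambda\le\rho^*\le C\Lambda,\qquad\text{where }\ \Lambda=\min\{T,\log\log n\}+\log\min\{T,1/\alpha\}.$$

The price grows with $n$ because finer p-values give the offline benchmark more scales to use. For each fixed $T$ and all sufficiently large $n<m$, no procedure improves on the factor $T$ by more than a universal constant.

Finally, we return to the assumption of OGT's global FDR theorem. Let $\Gamma=\{1/(n+1),\dots,1\}$. Call an online rule *PRDS-valid* if it sees only p-values in $\Gamma$ and has $\mathrm{FDR}_t\le\alpha$ for all $t$ under the hypotheses of Theorem 4. Group-BH at level $\alpha$ is PRDS-valid (Anonymous, 2026, Theorem 9).

**Theorem 13** (Randomization under PRDS). *Let $\alpha\le1/20$.*

*(a) Suppose $n+1\ge T/\alpha$. For every deterministic PRDS-valid rule, there is a vector in $\Gamma^m$ on which the rule deletes nothing while $|\mathrm{BH}_{10\alpha/T}|\ge m/2$.*

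*(b) Streaming GRD with $\lambda=\alpha/(12\log(1/\alpha))$ is PRDS-valid. It always deletes at least half of $\mathrm{BH}_\beta$ for $\beta=1/(8X)$, and $\alpha/\beta=O\big(\log(1/\alpha)\log(J/\alpha)\big)$.*

Group-BH achieves $\beta=\alpha/(2T)$, so part (a) leaves deterministic rules at most a factor 20 to gain.

## 4 A WORKED COMPARISON

The following is a calculation from Algorithm 1, not an experiment.

**Setting.** Take $\alpha=0.05$, $T=8192$, $b=128$ and $n+1=2^{17}$. Suppose half of the $2^{20}$ detections are false, with scores below the support of the true scores. Each false detection then has the smallest possible p-value, $2^{-17}$.

**Group-BH.** Since $\alpha/T<2^{-17}$, Group-BH deletes nothing, even at the full nominal level $\alpha$.

**GRD.** In streaming mode we have $\lambda=1/560$, $J=18$ and $X=5167$. All false detections lie in bin 3, whose runs have length 8. GRD keeps at most 41,336 of the 524,288 false detections. It therefore always removes more than 92% of them, with FDR at most $0.05$.

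## 5 CONCLUSION

Under pooled calibration and at a fixed level $\alpha\le 1/20$, the factor $T$ in Group-BH can be reduced to order $\min\{T,\log\log n\}$ and no further. Our results concern orders of growth, and the constants are far from optimized. GRD controls the global FDR at each fixed time. We claim no per-image or average precision guarantee for it. The lower bound for randomized procedures uses heterogeneous true scores, and we do not determine the best randomized price under PRDS.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REFERENCES

Anonymous. Rethinking object detection: A unified framework for detection refinement. Submission to *ICLR 2027*, 2026.

Timothy B. Armstrong. False discovery rate adjustments for average significance level controlling tests. Preprint, 2022.

Baruch Awerbuch, Yossi Azar, Amos Fiat, and Tom Leighton. Making commitments in the face of uncertainty: How to pick a winner almost every time. In *STOC*, 1996.

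Rina Foygel Barber and Richard J. Samworth. False discovery rate control with compound p-values. arXiv:2507.21465, 2025.

Stephen Bates, Emmanuel Candès, Lihua Lei, Yaniv Romano, and Matteo Sesia. Testing for outliers with conformal p-values. *Annals of Statistics*, 51(1), 2023.

Yoav Benjamini and Yosef Hochberg. Controlling the false discovery rate: A practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society, Series B*, 57(1), 1995.

Yoav Benjamini and Daniel Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics*, 29(4), 2001.

Lasse Fischer, Ziyu Xu, and Aaditya Ramdas. An online generalization of the (e-)Benjamini-Hochberg procedure. arXiv:2407.20683, 2024.

Aaron Fisher. Online control of the false discovery rate under "decision deadlines". arXiv:2110.01583, 2021.

Qingyang Hao, Kongchang Zhou, Fang Kong, and Hongxin Wei. A regret perspective on online multiple testing. arXiv:2605.13916, 2026.

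Adel Javanmard and Andrea Montanari. On online control of false discovery rate. arXiv:1502.06197, 2015.

Weijie J. Su. The FDR-linking theorem. Preprint, 2018.

Ziyu Xu and Aaditya Ramdas. Online multiple testing with e-values. In *AISTATS*, 2024.

Ziyu Xu, Lasse Fischer, and Aaditya Ramdas. Improving online FDR procedures via online analogs of e-closure and compound e-values. arXiv:2603.24792, 2026.

Tijana Zrnic, Daniel Jiang, Aaditya Ramdas, and Michael Jordan. The power of batching in multiple hypothesis testing. In *AISTATS*, 2020.

## A OMITTED PROOFS

### A.1 Proof of Lemma 8 (pooled p-values)

*Proof.* Represent $Z_a=\bar F^{-1}(U_a)$ with i.i.d. uniform $U_a$, independent of the true scores. Then $Z_a\le s$ exactly when $U_a\le\bar F(s)$. Put $U_{(n+1)}=1$ and
$$W=\max_{1\le k\le n+1}\frac{(n+1)U_{(k)}}k .$$
If $p(s)=k/(n+1)$, then $\bar F(s)\le U_{(k)}$. Hence $\bar F(s)\le Wp(s)$ for all $s$.

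We have $\mathbb E[U_{(k)}\mid U_{(k+1)},\dots,U_{(n+1)}]=kU_{(k+1)}/(k+1)$. So $(n+1)U_{(k)}/k$ is a martingale as $k$ decreases. It starts at 1, and its last term has variance $n/(n+2)\le1$. Doob's $L^2$ inequality gives $\mathbb EW\le3$.

Let $N_j'=\#\{i\in\mathcal H:\bar F(S_i)\le W2^j/m\}$, so that $N_j\le N_j'$. Since $\bar F$ is the average distribution, $\sum_{i\in\mathcal H}\mathbb P(\bar F(S_i)\le x)\le mx$ for all $x\ge0$. Given $W$, the count $N_j'$ is a sum of independent indicators, with mean and variance at most $W2^j$. Bounding the largest deviation by the root of the sum of squared deviations gives
$$\mathbb E[M\mid W]\le W+\Big(\sum_{j}4^{-j}\operatorname{Var}(N_j'\mid W)\Big)^{1/2}\le W+\sqrt{2W}.\tag{3}$$
By Jensen's inequality, $\mathbb EM\le3+\sqrt6<6$.

Under dependence within images, each image contributes a count in $[0,b]$, so the conditional variance is at most $bW2^j$. If $T>n$, then $b\sum_{j\ge j_0}2^{-j}\le2b(n+1)/m\le2$, and (3) still holds. □

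### A.2 Proof of Proposition 9 (Group-BH)

*Proof.* Suppose a nonempty set $\mathcal R$ satisfies $p_i\le a|\mathcal R|/m$ for all $i\in\mathcal R$. Let $j$ be the bin of its largest p-value. Then
$$|\mathcal R\cap\mathcal H|\le M2^j\le2Ma|\mathcal R|.$$
By Lemma 8, a rule whose output always has this property has FDR at most $12a$.

Offline BH has the property with $a=\beta$. Group-BH has it with $a=\alpha'$, as observed by Anonymous (2026). Indeed, if it makes $d\le b$ deletions in image $s\le t$, their p-values are at most
$$\frac{\alpha_sd}b\le\frac{\alpha'(d+R_{s-1})}m\le\frac{\alpha'R_t}m.$$

Now let $\beta=\alpha'/(2T)$ and $R^*=|\mathrm{BH}_\beta|$. Suppose image $t$ contains $d\ge R^*/(2T)$ members of $\mathrm{BH}_\beta$. Their p-values are at most $\beta R^*/m\le\alpha'd/m\le\alpha_td/b$, so Group-BH deletes them all. The other images together contain at most $R^*/2$ members. Taking $\alpha'=\alpha/12$ gives $\rho^*\le24T$. □

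### A.3 Proof of Theorem 10 (guarantee for GRD)

*Proof.* The schedule satisfies
$$q_x\le\frac\lambda J+\lambda\sum_{y<x}q_y .\tag{4}$$
Up to and including the first $x$ with $q_x=1$, this is the formula for a geometric sum. After that, the right side only increases.

Fix $t$ and write $R=R_t$. Fix a bin $j$, and put $\ell=r2^j$ and $a=\mathbb E[\ell/(\ell+R)]\le1$. Consider a run $x$ of this bin that has $1\le v_x\le\ell$ members by time $t$. Let $R^{-x}$ count all deletions outside this run. It is independent of the run's coin. The expected share of the run among all deletions is therefore
$$\theta_x=q_x\,\mathbb E\Big[\frac{v_x}{v_x+R^{-x}}\Big].$$
Since $R^{-x}\le R\le R^{-x}+\ell$, we have
$$\frac{v_x}{v_x+R^{-x}}\le\frac{\ell}{\ell+R^{-x}}\qquad\text{and}\qquad\frac\ell{\ell+R}\le\frac{\ell}{\ell+R^{-x}}\le\frac{2\ell}{\ell+R}.$$
Thus $\theta_x\le2q_xa$ for every run, and $\theta_x\ge q_xa$ for every full run.

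Let $s_j=\sum_x\theta_x$ be the expected share of bin $j$, so that $\sum_js_j\le1$. All runs before run $x$ are full, so (4) gives
$$\theta_x\le\frac{2a\lambda}J+2\lambda\sum_{y<x}q_ya\le2\lambda\Big(\frac1J+s_j\Big)=:\kappa_j,\qquad\sum_j\kappa_j\le4\lambda .$$

A true detection in a full run contributes $\theta_x/\ell\le\kappa_j/\ell$ to the FDR. Bin $j$ holds at most $M2^j=M\ell/r$ true detections. Full runs therefore contribute at most $4\lambda M/r$ in total. Batch mode has no other runs. In streaming mode, each bin has at most one partial run, which contributes at most $\kappa_j$. This proves both FDR bounds.

For power, each member of $\mathrm{BH}_\beta$ lies in a bin with $2^j<2\beta|\mathrm{BH}_\beta|$. Over these bins, $\sum_j2^j\le4\beta|\mathrm{BH}_\beta|$. Streaming mode keeps at most $X2^j$ detections of bin $j$. Batch mode keeps at most $X$ runs and $T$ leftovers, hence at most $r(X+T)2^j$ detections. Summing over these bins completes the proof. □

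### A.4 Proof of Theorem 11 (lower bounds)

Both parts use *typed instances*. Each detection has a fixed type in $\{1,\dots,L+1\}$. A detection of type $j$ has a score uniform on $[(j-1)/(L+1),\,j/(L+1)]$, whether it is true or false, and all scores are independent. Detections of type $L+1$ are called *fillers*.

The distribution $\bar F$ depends only on how many true detections each type has. We may therefore change which detections of a type are true without changing the distribution of the procedure's input or output.

Split the images into $K$ consecutive *stages* of at least $\lfloor T/K\rfloor$ images each. Every stage has at least $m/(2K)$ positions. In this subsection, $R_t$ counts the deletions through stage $t$, with $R_0=0$. Put $w=\lceil m/n\rceil\le2m/n$.

**Lemma 14.** *Consider a typed instance with $|\mathcal H|\ge m/2$. Suppose it has $N$ detections of type $h$ and at most $2k$ true detections of types at most $h$, where $k\ge w$. If $\beta N\ge40k$, then every $\beta$-competitive procedure satisfies $\mathbb P(R_K\ge N/2)\ge3/8$.*

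*Proof.* For $s=h/(L+1)$,
$$\mathbb Ep(s)\le\frac1{n+1}+\bar F(s)\le\frac km+\frac{4k}m .$$
By Markov's inequality, $p(s)\le40k/m\le\beta N/m$ with probability at least $7/8$. On that event $|\mathrm{BH}_\beta|\ge N$. Intersect it with the event in Definition 7. □

*Proof of part (a).* Suppose that $\beta\ge600\alpha/K$. Set
$$L=2^{9(K-1)},\qquad B=8K,\qquad k_j=wB^j,\qquad r=\lfloor1/(10\alpha)\rfloor .$$
Then $r\ge2$ and $r\ge1/(15\alpha)$, so $\beta Kr\ge40$. The hypothesis $KB^L\le\alpha n$ gives
$$r\sum_{j=1}^Lk_j\le\frac{4rmB^L}n\le\frac m{2K}.\tag{5}$$
We commit in advance to exactly $k_j$ true detections of each type $j\le L$ and exactly $\lceil m/2\rceil$ true fillers. This fixes $\bar F$.

**Step 1: constructing the stream.** We build nested integer intervals $I_0\supseteq\dots\supseteq I_{K-1}$, starting from $I_0=\{1,\dots,L\}$. Write $h_t=\max I_t$. Stage $t$ contains $rk_j$ detections of each type $1\le j\le h_{t-1}$, and its other positions hold fillers. By (5), this fits, and the whole stream has at least $\lceil m/2\rceil$ fillers.

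Define
$$Y_t=\big\lfloor\log_B\big(2R_t/(rw)\big)\big\rfloor,$$
with $Y_t=-\infty$ if $R_t=0$. Thus $Y_t\ge j$ exactly when $R_t\ge rk_j/2$. Because the procedure is online, the distribution of $(Y_1,\dots,Y_t)$ is determined once the first $t$ stages are fixed.

For $1\le t<K$, let $\delta=1/(8(K-1))$ and choose $I_t$ as follows. Start with $I=I_{t-1}$, and let $I^+$ be the upper half of $I$.

- If $\mathbb P(Y_t\in I^+)\le\delta$, set $I_t=I^+$.
- Otherwise *discard* $I^+$, replace $I$ by its lower half, and repeat.

We check that this never asks us to halve a single point. Suppose $I^+$ is discarded at stage $t$, and $\tilde I^+$ is discarded afterwards at a stage $t'\ge t$. Then $\tilde I^+$ lies entirely below $I^+$, whereas $Y_{t'}\ge Y_t$. The events $\{Y_t\in I^+\}$ and $\{Y_{t'}\in\tilde I^+\}$ are therefore disjoint. Each such event has probability greater than $\delta$, so there are fewer than $8(K-1)$ discards in total. There are $K-1$ other halvings, and $\log_2L=9(K-1)$.

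The construction uses only probabilities. It yields one fixed sequence of types, which does not depend on the realized seed or scores.

**Step 2: choosing the true detections.** Call a detection *exposed* if it is a filler or lies in the last stage containing its type. All of stage $K$ is exposed. In a stage $t<K$, the unexposed detections are those of types at most $h_t$.

For each $j\le L$, declare a uniformly random set of $k_j$ of its $rk_j$ exposed detections true. Also declare a uniformly random set of $\lceil m/2\rceil$ fillers true. Every outcome is a pooled instance with the promised $\bar F$. Each exposed detection is true with probability at least $1/r$, and these labels are independent of the procedure's output. Averaging the FDR guarantee over the labels gives
$$\mathbb E\Big[\frac{\text{number of exposed deletions}}{R_K\vee1}\Big]\le r\alpha\le\frac1{10}.\tag{6}$$

**Step 3: many deletions are exposed.** Type $h=h_{K-1}$ occurs in every stage. Apply Lemma 14 with $k=k_h$ and $N=Krk_h$. Together with $\mathbb P(Y_t\in I_t)\le\delta$, this shows that the event
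$$G=\{R_K\ge Krk_h/2\}\cap\{Y_t\notin I_t\text{ for all }1\le t<K\}$$
has probability at least $3/8-1/8=1/4$. We claim that on $G$ at least half of the deletions are exposed. This is immediate for $K=1$, so let $K\ge2$.

Suppose first that $Y_t\le h_t$ for all $1\le t<K$. Then $Y_{K-1}<\min I_{K-1}\le h$. Hence $R_{K-1}<rk_h/2\le R_K/2$. All deletions in stage $K$ are exposed, so the claim holds.

Otherwise, let $\sigma<K$ be the first stage with $Y_\sigma>h_\sigma$, and write $k'=k_{h_\sigma}$. Then
$$R_K\ge R_\sigma\ge Brk'/2=4Krk' .$$
Moreover, $R_{\sigma-1}<rk'/2$. This is trivial for $\sigma=1$. For $\sigma>1$ it follows from $Y_{\sigma-1}<\min I_{\sigma-1}\le h_\sigma$. Each of the stages $\sigma,\dots,K-1$ contains at most $r\sum_{j\le h_\sigma}k_j\le2rk'$ unexposed detections. The number of unexposed deletions is thus at most
$$rk'/2+2(K-1)rk'\le2Krk'\le R_K/2 .$$
This proves the claim. The left side of (6) is therefore at least $1/8$, a contradiction. □

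*Proof of part (b).* Let $r=\lceil40/(K\beta)\rceil$. Since $\alpha K\le1$, we have $\alpha Kr\le1+40\alpha/\beta$. It suffices to prove
$$\alpha Kr\ge\tfrac14\log(1+K/34).\tag{7}$$
If $4Kr>n$, then $\alpha Kr>\alpha n/4\ge K/4$, and (7) holds. Otherwise $rw\le m/(2K)$. Take $L=1$, and let each stage contain $rw$ detections of type 1, with fillers elsewhere.

For any stage $t$, we may declare true all fillers and a uniformly random set of $w$ type-1 detections in that stage. The distribution $\bar F$ is the same for all these choices. Let $D_t=R_t-R_{t-1}$, and let $Q$ count all deleted fillers. Validity at the end of stage $t$ and at the end of the stream gives
$$\mathbb E\frac{D_t}{R_t\vee1}\le r\alpha,\qquad\mathbb E\frac Q{R_K\vee1}\le\alpha .\tag{8}$$

Apply Lemma 14 with $k=w$ and $N=Krw$, and apply Markov's inequality to the second bound in (8). With probability at least $1/4$, both $R_K\ge Krw/2$ and $Q\le8\alpha R_K$ hold. On this event, $R_K\le Krw+0.4R_K$, so $R_K\le2Krw$ and $Q\le16\alpha Krw\le16rw$. Hence every $D_t$ is at most $\Delta=17rw$, and
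$$\sum_{t=1}^K\frac{D_t}{R_t\vee1}\ge\sum_{t=1}^K\frac{D_t}{R_{t-1}+\Delta}\ge\sum_{t=1}^K\log\frac{R_t+\Delta}{R_{t-1}+\Delta}\ge\log\Big(1+\frac K{34}\Big).$$
Taking expectations and using the first bound in (8) proves (7). □

### A.5 Proof of Theorem 12 (optimal price)

*Proof.* **Upper bound.** If $T>1/\alpha$, use streaming GRD with $\lambda=\alpha/28$. By Lemma 8 and Theorem 10, it is valid and $1/(8X)$-competitive. By (2),
$$\rho^*\le8\alpha X\le8\alpha+448\log(28J/\alpha).$$

If $T\le1/\alpha$, use batch GRD with $\lambda=1/T$ and $r=\lceil24/(\alpha T)\rceil\le25/(\alpha T)$. Its FDR is at most $24\lambda/r\le\alpha$, and
$$\rho^*\le8\alpha r(X+T)\le400\big(1+\log(JT)\big).$$

Since $n\ge400$, both bounds are $O(\log\log n+\log\min\{T,1/\alpha\})$. Taking the minimum with $24T$ gives $\rho^*=O(\Lambda)$.

**Lower bound.** Let $K_n$ be the largest $K$ with $K(8K)^{2^{9(K-1)}}\le\sqrt n$. Then $K_n\ge1$. The inequality fails at $K_n+1$, and taking logarithms twice shows that $\log\log n=O(K_n)$. Since $\alpha n\ge\sqrt n$, Theorem 11(a) gives
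$$\rho^*\ge\min\{T,K_n\}/600=\Omega(\min\{T,\log\log n\}).$$
In particular, $1+40\rho^*\le640\rho^*$. By concavity, $\log(1+K/34)\ge\frac1{34}\log(1+K)$. Theorem 11(b) therefore gives $\rho^*=\Omega(\log\min\{T,1/\alpha\})$. Averaging the two lower bounds gives $\rho^*=\Omega(\Lambda)$. □

### A.6 Proof of Theorem 13 (randomization under PRDS)

*Proof of part (a).* The grid spacing is at most $\alpha/T$, so there is $u\in\Gamma\cap[4\alpha/T,5\alpha/T]$. For $A\subseteq\{1,\dots,T\}$, let $p^A$ equal $u$ on the images in $A$ and 1 elsewhere.

Declaring the entries equal to 1 true makes the constant vector $p^A$ PRDS, with super-uniform nulls. So, on any $p^A$, at most a fraction $\alpha$ of the deletions have p-value 1. In particular, the rule deletes nothing on $p^\emptyset$.

Set $A_0=\emptyset$. For $t=1,\dots,T$, let $A_t=A_{t-1}\cup\{t\}$ if the rule deletes nothing on $p^{A_{t-1}\cup\{t\}}$, and let $A_t=A_{t-1}$ otherwise. The rule deletes nothing on any $p^{A_t}$. Write $A=A_T$. If $|A|\ge T/2$, then $u\le(10\alpha/T)|A|b/m$, and $p^A$ is the required vector.

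Suppose instead that $|A|<T/2$. For $t\notin A$, the rule deletes something on $p^{A_{t-1}\cup\{t\}}$. It deletes nothing before image $t$, because this vector agrees with $p^{A_{t-1}}$ up to then. Hence at least a fraction $1-\alpha$ of its deletions lie in image $t$.

Declare all images outside $A$ true, and draw independent $\eta_t\sim\mathrm{Bernoulli}(u)$ for $t\notin A$. Assign p-values as follows:

- An image $t\notin A$ has the value $u$ if $\eta_t=1$.
- An image $s\in A$ has the value $u$ if $\eta_t=1$ for some $t>s$.
- All other images have the value 1.

The true p-values are super-uniform. The vector is a nonincreasing function of $\eta$, and conditioning on a true p-value fixes exactly one $\eta_t$. The vector is therefore PRDS.

Exactly one $\eta_t$ equals 1 with probability at least $(Tu/2)(1-Tu)\ge2\alpha(1-5\alpha)$. The vector is then $p^{A_{t-1}\cup\{t\}}$. Hence
$$\mathrm{FDR}_T\ge2\alpha(1-5\alpha)(1-\alpha)>\alpha,$$
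a contradiction. □

*Proof of part (b).* We use the linking argument of Su (2018). If $M\ge y>1$, then $N_j\ge y2^j$ for some $j$. The $N_j$-th smallest true p-value is then at most $2^j/m\le N_j/(y|\mathcal H|)$. So BH at level $1/y$, applied to the true p-values alone, deletes something. By Theorem 4, $\mathbb P(M\ge y)\le1/y$.

Theorem 10(a) and integration of this tail give
$$\mathrm{FDR}_t\le4\lambda+\mathbb E\min\{1,4\lambda M\}\le4\lambda\Big(2+\log\frac1{4\lambda}\Big).$$
With $z=\log(1/\alpha)\ge\log20$, the right side equals $\alpha(2+z+\log(3z))/(3z)$, which is at most $\alpha$. The power claim follows from Theorem 10(a) and (2). □
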